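\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\OR}{\mathrm{OR}}
\newcommand{\LS}{\mathrm{LS}}
\newcommand{\MSE}{\mathrm{MSE}_{\mathrm{strat}}}
\newcommand{\OPTz}{\widetilde{\mathrm{OPT}}}
\newcommand{\Lpred}{L_{\mathrm{pred}}}

\title{A Short Proof of the Upper Bound for Strategic Feature Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision maker who expects features to be manipulated can drop some of them and shrink the coefficients of the rest.
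The main theorem of \citet{kaur2026} bounds the excess strategic error of this policy in terms of predictive loss, manipulability gain, and cost heterogeneity.
Its proof characterizes an oracle predictor, estimates the oracle's distance to the ridge path, and bounds a Hessian in between.
In this work, we give a proof that needs none of these three steps.
We use the intermediate value theorem to match the ridge level to the strategic shift that the ridge estimator \emph{itself} induces, and then complete a square.
The argument proves the theorem in full generality and removes a curvature factor from its constant.
The numerical constant that remains is sharp.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When payments depend on a prediction, those who report the inputs have a reason to distort them.
A health insurer paid according to recorded diagnoses, for example, gains by recording more of them.
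Strategic classification \citep{hardt2016} asks how to predict well despite such responses.
\citet{kaur2026} consider a decision maker who has only two tools, \emph{feature selection} and \emph{ridge regularization}.
Their main result (their Theorem~2) shows that these tools come close to the best zero-intercept linear predictor when little is lost by excluding features and the retained features are about equally costly to manipulate.

The difficulty in that theorem is that manipulation adds a quartic term to the error, while ridge has a quadratic penalty with one parameter.
The original proof starts from the minimizer of the quartic objective and finds a ridge estimator near it.
Converting distance into error then takes a curvature estimate, which lengthens the argument and enlarges the constant.
We therefore ask:
\begin{center}
\emph{Can a ridge estimator be shown to be near-optimal without first locating the optimum?}
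\end{center}

\subsection{Our contributions}

We show that it can, provided that the ridge level is chosen self-consistently.

\paragraph{A simpler proof.}
We prove the upper bound of \citet{kaur2026} under the same assumptions (Theorem~\ref{thm:upper}).
After the usual least squares decomposition, the proof consists of one elementary inequality and a fixed point of a continuous map of an interval.
These replace the three lemmas at the core of the original argument.
The whole proof is in Appendix~\ref{app:upper}, and it invokes no result from their paper.

\paragraph{Sharper constants.}
The new proof removes the factor $L_H(\sS)\ge1$, which can be arbitrarily large, from the heterogeneity term.
We add two short complements that the proof does not need.
A second fixed point gives a constant that is independent of the costs (Proposition~\ref{prop:free}), and a two-feature example shows that the numerical constant $4$ in Theorem~\ref{thm:upper} is optimal (Proposition~\ref{prop:sharp}).

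\subsection{Related work}

\paragraph{Strategic classification.}
Linear prediction under quadratic manipulation costs was studied by \citet{bjorkegren2020}.
The theorem considered here, and the only earlier proof that we know, are due to \citet[Appendices~B.3--B.5]{kaur2026}.
We keep their reduction to a fixed support, their whitened coordinates, and their idea of taking the ridge level proportional to a strategic shift.
They use the shift of the support-restricted oracle.
This requires a generalized-ridge formula for the oracle, a resolvent estimate of its distance to the ridge path, and a Hessian bound combined with Taylor's theorem (their Lemmas~B.2--B.4).
We use the shift of the ridge estimator instead.

\paragraph{Performative prediction.}
Our fixed point resembles performative stability \citep{perdomo2020}, under which a model is optimal for the distribution that it induces, although ours involves a single scalar.
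\citet{cyffers2025} analyze ridge tuning under performative label shifts, and find that ridge compensates best for effects that are uniform across features.
Their model and risk differ from those considered here.

\paragraph{Regularized least squares.}
The tools that we use are classical.
Least squares with a power penalty is commonly solved through a scalar \emph{secular equation} \citep{cartis2009}, and \citet{kaur2026} compute their oracle from such an equation.
\citet[Theorem~1]{hsia2014} certify exact minimizers by bounding the power from below by a tangent line.
We apply both devices along the ordinary ridge path, which in general misses the minimizer.
At our fixed point, the resulting estimate is an instance of the Polyak--\L{}ojasiewicz inequality for strongly convex functions \citep{polyak1963,karimi2016}, and we derive it directly.

\section{Model and Preliminaries}
\label{sec:model}

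We adopt the model and notation of \citet{kaur2026}.
The features $X\in\R^d$ and the outcome $Y\in\R$ are centered and square integrable, with $\Sigma:=\E[XX^\top]\succ0$.
Let $\theta^*:=\Sigma^{-1}\E[XY]$, $\varepsilon:=Y-\theta^{*\top}X$, and $\sigma^2:=\E[\varepsilon^2]$, so that $\E[X\varepsilon]=0$.
Vector norms are Euclidean.

\paragraph{Organization's best response.}
Facing the predictor $x\mapsto\theta^\top x+b$, an organization adds a vector $a$ to the features at cost $\frac12a^\top Ha$, where $H\succ0$.
It maximizes its net gain $\theta^\top a-\frac12a^\top Ha$, and so chooses $a=H^{-1}\theta$.
Every prediction then rises by the \emph{strategic shift} $\theta^\top H^{-1}\theta$.

\paragraph{Decision maker's objective.}
Since $Y-\theta^\top X$ has mean zero, the mean squared error after manipulation is
\begin{equation}
\label{eq:mse}
\MSE(\theta,b):=\E\big[(\theta^\top(X+H^{-1}\theta)+b-Y)^2\big]
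=\E[(Y-\theta^\top X)^2]+(b+\theta^\top H^{-1}\theta)^2 .
\end{equation}
We abbreviate $\MSE(\theta):=\MSE(\theta,0)$.
The benchmark is $\OPTz:=\min_{\theta\in\R^d}\MSE(\theta)$.

\subsection{Policy levers: Support and ridge level}

Given a support $\sS\subseteq[d]$ and a level $\lambda\ge0$, support-restricted ridge minimizes
\[
\E[(Y-\theta^\top X-b)^2]+\lambda\|\theta\|^2
\]
over $b\in\R$ and over $\theta$ vanishing on $\sR:=[d]\setminus\sS$.
Centering forces $b=0$, and we denote the fitted coefficients by $\theta^{\OR}(\sS,\lambda)$.
At $\lambda=0$, the retained coefficients are
\[
\theta^{\LS}_{\sS}:=\Sigma_{\sS\sS}^{-1}\E[X_{\sS}Y]
=\theta^*_{\sS}+\Sigma_{\sS\sS}^{-1}\Sigma_{\sS\sR}\theta^*_{\sR}.
\]
Write $H^{-1}_{\sS\sS}$ for the $\sS\times\sS$ block of $H^{-1}$.
The \emph{strategic burden}, \emph{predictive loss}, and \emph{heterogeneity defect} of $\sS$ are, respectively,
\begin{align*}
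\Gamma(\sS)&:=\min_{\eta\in\R^{|\sS|}}
\big\{(\eta-\theta^{\LS}_{\sS})^\top\Sigma_{\sS\sS}(\eta-\theta^{\LS}_{\sS})+(\eta^\top H^{-1}_{\sS\sS}\eta)^2\big\},\\
\Lpred(\sS)&:=\theta_{\sR}^{*\top}\Sigma_{\sR\mid\sS}\,\theta^*_{\sR},
\qquad\text{where }\Sigma_{\sR\mid\sS}:=\Sigma_{\sR\sR}-\Sigma_{\sR\sS}\Sigma_{\sS\sS}^{-1}\Sigma_{\sS\sR},\\
\delta_H(\sS)&:=\inf_{\gamma\ge0}\big\|\Sigma_{\sS\sS}^{-1/2}(H^{-1}_{\sS\sS}-\gamma I)\Sigma_{\sS\sS}^{-1/2}\big\|_{\op}.
\end{align*}
The constants below involve the whitened signal and inverse cost,
\[
u_{\sS}:=\Sigma_{\sS\sS}^{1/2}\theta^{\LS}_{\sS},
\qquad
A_{\sS}:=\Sigma_{\sS\sS}^{-1/2}H^{-1}_{\sS\sS}\Sigma_{\sS\sS}^{-1/2}.
\]
Norms and quadratic forms over an empty index set are zero.

\section{Theoretical Results}
\label{sec:theory}

Section~\ref{sec:upper} presents the upper bound and the idea of its proof.
Section~\ref{sec:lower} shows that its numerical constant cannot be lowered.

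\subsection{Upper bound via self-consistent ridge}
\label{sec:upper}

\begin{theorem}[Upper bound without the curvature factor]
\label{thm:upper}
Every support $\sS\subseteq[d]$ satisfies
\begin{equation}
\label{eq:upper}
\min_{\lambda\ge0}\MSE(\theta^{\OR}(\sS,\lambda))-\OPTz
\le
-\underbrace{\big(\Gamma([d])-\Gamma(\sS)\big)}_{\text{manipulability gain}}
+\underbrace{\Lpred(\sS)}_{\text{predictive loss}}
+\underbrace{4\|A_{\sS}\|_{\op}^2\|u_{\sS}\|^6\,\delta_H(\sS)^2}_{\text{heterogeneity gap}}.
\end{equation}
\end{theorem}

Theorem~2 of \citet{kaur2026} is the same inequality with last term $C_H(\sS)\delta_H(\sS)^2$, where
\[
C_H(\sS)=4L_H(\sS)\|A_{\sS}\|_{\op}^2\|u_{\sS}\|^6,
\qquad
L_H(\sS)=1+6\|A_{\sS}\|_{\op}^2\|u_{\sS}\|^2 .
\]
Since $L_H(\sS)\ge1$, Theorem~\ref{thm:upper} implies it.
We outline the argument here and write it out in Appendix~\ref{app:upper}.

\begin{proof}[Proof sketch]
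Drop the subscript $\sS$ from $A$ and $u$.
In whitened coordinates, the strategic MSE on $\sS$ is a constant plus $F(z)=\|z-u\|^2+q(z)^2$, where $q(z)=z^\top Az$ is the strategic shift.
Fix $\gamma\ge0$, put $B=\gamma\Sigma_{\sS\sS}^{-1}$, and let $z_s$ be the ridge estimator at level $\lambda=2\gamma s$.
One can think of $s$ as the shift that the decision maker anticipates.
Using $q^2\ge2sq-s^2$ and completing a square gives
\[
F(z_s)-\min F\le
\underbrace{(q(z_s)-s)^2}_{\text{unanticipated shift}}
+\underbrace{4s^2\|(A-B)z_s\|^2}_{\text{cost heterogeneity}}.
\]
By the intermediate value theorem, some $s\le\|A\|_{\op}\|u\|^2$ satisfies $q(z_s)=s$.
For this $s$ the first term vanishes, and the second is at most $4\|A\|_{\op}^2\|u\|^6\|A-B\|_{\op}^2$.
It remains to optimize over $\gamma$.
\end{proof}

\paragraph{Must the constant grow with manipulability?}
The coefficient of $\delta_H(\sS)^2$ in \eqref{eq:upper} is small when manipulation is expensive and large when it is cheap.
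In the second regime, another choice of $s$ gives a better bound (Appendix~\ref{app:free}).

\begin{proposition}[A cost-independent constant]
\label{prop:free}
Inequality \eqref{eq:upper} also holds with its last term replaced by $\|u_{\sS}\|^4\,\delta_H(\sS)^2$.
\end{proposition}

\begin{example}[Uniformly cheaper manipulation]
Let $\Sigma=I$, $\sS=[d]$, $\theta^*\ne0$, and $H^{-1}=\kappa I+\Delta$, where $\kappa>0$ and $\Delta\succeq0$ is not a multiple of $I$.
Then $\delta_H(\sS)$ is half the difference between the extreme eigenvalues of $\Delta$, whatever the value of $\kappa$.
As $\kappa\to\infty$, the term $C_H(\sS)\delta_H(\sS)^2$ grows like $\kappa^4$ and the heterogeneity gap in Theorem~\ref{thm:upper} grows like $\kappa^2$.
The bound in Proposition~\ref{prop:free} stays constant.
\end{example}

\subsection{Lower bound on the constant}
\label{sec:lower}

\begin{proposition}[Sharpness]
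\label{prop:sharp}
If $4$ is replaced by any $c<4$, then \eqref{eq:upper} fails for some instance with $d=2$, $\Sigma=I$, and $\sS=[2]$.
\end{proposition}

The instances, given in Appendix~\ref{app:sharp}, have high and nearly homogeneous manipulation costs.

\section{Discussion}
\label{sec:discussion}

The guarantee of \citet{kaur2026} comes from a simple tuning principle: regularize in proportion to the shift that the regularized predictor will cause.
For a given $\gamma$, this is a scalar equation involving only ordinary ridge fits.
Its solution satisfies our bound, though it need not be the best ridge level.
Like the original result, ours concerns population quantities and known quadratic costs.
It would be useful to understand self-consistent tuning when the shift must be estimated from deployments.

\begin{thebibliography}{9}

\bibitem[Bj\"orkegren et~al.(2020)]{bjorkegren2020}
D.~Bj\"orkegren, J.~E. Blumenstock, and S.~Knight.
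Manipulation-proof machine learning.
arXiv:2004.03865, 2020.

\bibitem[Cartis et~al.(2009)]{cartis2009}
C.~Cartis, N.~I.~M. Gould, and Ph.~L. Toint.
Trust-region and other regularisations of linear least-squares problems.
\emph{BIT}, 49(1):21--53, 2009.

\bibitem[Cyffers et~al.(2025)]{cyffers2025}
E.~Cyffers, A.~Mirrokni, and M.~Mondelli.
Optimal regularization for performative learning.
arXiv:2510.12249, 2025.

\bibitem[Hardt et~al.(2016)]{hardt2016}
M.~Hardt, N.~Megiddo, C.~Papadimitriou, and M.~Wootters.
Strategic classification.
In \emph{Innovations in Theoretical Computer Science}, 2016.

\bibitem[Hsia et~al.(2014)]{hsia2014}
Y.~Hsia, R.-L. Sheu, and Y.~Yuan.
On the $p$-regularized trust region subproblem.
arXiv:1409.4665, 2014.

\bibitem[Karimi et~al.(2016)]{karimi2016}
H.~Karimi, J.~Nutini, and M.~Schmidt.
Linear convergence of gradient and proximal-gradient methods under the Polyak--\L{}ojasiewicz condition.
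arXiv:1608.04636, 2016.

\bibitem[Kaur et~al.(2026)]{kaur2026}
J.~N. Kaur, P.~Patil, D.~Shanmugam, E.~Pierson, M.~I. Jordan, N.~Haghtalab, M.~Jagadeesan, A.~Alaa, and S.~Wang.
Strategic feature selection.
arXiv:2606.18867, 2026.

\bibitem[Perdomo et~al.(2020)]{perdomo2020}
J.~C. Perdomo, T.~Zrnic, C.~Mendler-D\"unner, and M.~Hardt.
Performative prediction.
In \emph{International Conference on Machine Learning}, 2020.

\bibitem[Polyak(1963)]{polyak1963}
B.~T. Polyak.
Gradient methods for the minimisation of functionals.
\emph{USSR Computational Mathematics and Mathematical Physics}, 3(4):864--878, 1963.

\end{thebibliography}

\appendix

\section{Theoretical Details and Proofs for Section~\ref{sec:theory}}

We fix $\sS$ and write $u=u_{\sS}$, $A=A_{\sS}$,
\[
q(z):=z^\top Az,
\qquad
F(z):=\|z-u\|^2+q(z)^2 .
\]
A coefficient vector $\theta=(\eta,0_{\sR})$ is represented by $z=\Sigma_{\sS\sS}^{1/2}\eta$.
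In these coordinates, $\theta^\top H^{-1}\theta=q(z)$ and $\Gamma(\sS)=\min F$.

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

\paragraph{Least squares decomposition.}
The vector $W:=X_{\sR}-\Sigma_{\sR\sS}\Sigma_{\sS\sS}^{-1}X_{\sS}$ is uncorrelated with $X_{\sS}$ and has covariance $\Sigma_{\sR\mid\sS}$.
The three summands in
$Y-\theta^\top X=\varepsilon+\theta_{\sR}^{*\top}W+(\theta^{\LS}_{\sS}-\eta)^\top X_{\sS}$
are therefore uncorrelated, and
\begin{equation}
\label{eq:pyth}
\E[(Y-\theta^\top X)^2]=\sigma^2+\Lpred(\sS)+\|z-u\|^2 .
\end{equation}
By \eqref{eq:mse}, $\MSE(\theta)=\sigma^2+\Lpred(\sS)+F(z)$.
For the full support this gives $\OPTz=\sigma^2+\Gamma([d])$.
Hence
\begin{equation}
\label{eq:reduction}
\MSE(\theta)-\OPTz=-\big(\Gamma([d])-\Gamma(\sS)\big)+\Lpred(\sS)+\big(F(z)-\min F\big),
\end{equation}
and it suffices to bound $F(z)-\min F$ at a suitable ridge estimator.

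\paragraph{Completing the square.}
Fix $\gamma\ge0$ and let $B:=\gamma\Sigma_{\sS\sS}^{-1}\succeq0$.
By \eqref{eq:pyth}, for $s\ge0$ the ridge estimator at level $\lambda=2\gamma s$ minimizes $\|z-u\|^2+2s\,z^\top Bz$.
It is thus
\[
z_s:=(I+2sB)^{-1}u,
\qquad\text{and}\qquad \|z_s\|\le\|u\|.
\]
For every vector $h$,
\begin{align*}
\|z_s+h-u\|^2&=\|z_s-u\|^2-4s\,h^\top Bz_s+\|h\|^2,\\
q(z_s+h)^2&\ge2s\,q(z_s+h)-s^2\ \ge\ 2s\,q(z_s)-s^2+4s\,h^\top Az_s .
\end{align*}
The first line uses $z_s-u=-2sBz_s$.
The second uses $(q(z_s+h)-s)^2\ge0$ and then $s\,h^\top Ah\ge0$.
Adding the two lines gives
\[
F(z_s+h)\ge F(z_s)-(q(z_s)-s)^2+\|h\|^2+4s\,h^\top(A-B)z_s .
\]
The last two terms sum to $\|h+2s(A-B)z_s\|^2-4s^2\|(A-B)z_s\|^2$.
Since $h$ is arbitrary,
\begin{equation}
\label{eq:key}
F(z_s)-\min F\le(q(z_s)-s)^2+4s^2\|(A-B)z_s\|^2 .
\end{equation}

\paragraph{Choosing the ridge level.}
The continuous map $s\mapsto q(z_s)$ sends $[0,\|A\|_{\op}\|u\|^2]$ into itself, so it has a fixed point $s$ by the intermediate value theorem.
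At this $s$, inequality \eqref{eq:key} yields
\[
F(z_s)-\min F\le4s^2\|A-B\|_{\op}^2\|u\|^2\le4\|A\|_{\op}^2\|u\|^6\,\|A-B\|_{\op}^2 .
\]
Substitute this into \eqref{eq:reduction} and take the infimum over $\gamma\ge0$.
Because $\inf_{\gamma\ge0}\|A-\gamma\Sigma_{\sS\sS}^{-1}\|_{\op}=\delta_H(\sS)$, we obtain \eqref{eq:upper}.
\qed

\begin{remark}[The minima are attained]
The objectives defining $\Gamma(\sS)$ and $\OPTz$ are continuous and coercive.
Along the ridge path $z=(I+\lambda\Sigma_{\sS\sS}^{-1})^{-1}u$, the value $F(z)$ is continuous in $\lambda$ and equals $\|u\|^2-2\lambda^{-1}u^\top\Sigma_{\sS\sS}u+O(\lambda^{-2})$ as $\lambda\to\infty$.
It thus approaches its limit from below if $u\neq0$, and it is identically zero if $u=0$.
In both cases it has a minimizer $\lambda\in[0,\infty)$.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:free}}
\label{app:free}

With $B$ and $z_s$ as above, take instead a fixed point $s$ of the continuous map $s\mapsto z_s^\top Bz_s$ of $[0,\|B\|_{\op}\|u\|^2]$ into itself.
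Then
\[
q(z_s)-s=z_s^\top(A-B)z_s,
\qquad
\|u\|^2=\|z_s+2sBz_s\|^2\ge\|z_s\|^2+4s^2 .
\]
Therefore \eqref{eq:key} gives
\[
F(z_s)-\min F\le\|A-B\|_{\op}^2\,\|z_s\|^2\big(\|z_s\|^2+4s^2\big)\le\|A-B\|_{\op}^2\,\|u\|^4 .
\]
Substituting into \eqref{eq:reduction} and taking the infimum over $\gamma$ proves the claim.
\qed

\subsection{Proof of Proposition~\ref{prop:sharp}}
\label{app:sharp}

Fix $\rho\in(0,1)$ with $c(1+\rho)^2<4$.
For $\kappa>0$, take $\Sigma=I$, $\sS=[2]$,
\[
\theta^*=u=\begin{pmatrix}1\\0\end{pmatrix},
\qquad
H^{-1}=A=\kappa\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}.
\]
The eigenvalues of $A$ are $\kappa(1\pm\rho)$, so $\delta_H(\sS)=\kappa\rho$.
With $c$ in place of $4$, the right side of \eqref{eq:upper} equals $c(1+\rho)^2\rho^2\kappa^4$.

In this instance,
\[
F(r,t)=(1-r)^2+t^2+\kappa^2(r^2+2\rho rt+t^2)^2,
\]
and the ridge estimators are the points $(r,0)$ with $r=1/(1+\lambda)$.
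The best of them satisfies $(1-r)^2\le F(r,0)\le F(1,0)=\kappa^2$, so $r=1+O(\kappa)$ as $\kappa\to0$.
Put $t=-2\rho\kappa^2$.
By \eqref{eq:reduction}, the left side of \eqref{eq:upper} is at least
\[
F(r,0)-F(r,t)=-t^2-4\kappa^2\rho r^3t+O(\kappa^2t^2)=4\rho^2\kappa^4+O(\kappa^5).
\]
This exceeds $c(1+\rho)^2\rho^2\kappa^4$ for all sufficiently small $\kappa$.
\qed

\end{document}
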